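\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Linear formulations for M-matrices and indicator variables]
{Exponentially accurate linear formulations for quadratic optimization
with M-matrices and indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the mixed-integer epigraph of a quadratic function with an
M-matrix, bounded continuous variables and indicators. We show that, for every
M-matrix of order $n$, its convex hull is approximated within $\eps$ by a
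linear extended formulation of size polynomial in $n$ and $\log(1/\eps)$. The
size does not depend on the sparsity pattern or the condition number of the
matrix. As a consequence, the mixed-integer problem is solved exactly by
rounding the solution of one linear program of polynomial size, whatever the
signs of the linear costs. The results also hold for semi-continuous variables
and for variables unrestricted in sign. The formulation represents the
continuous variables by their residues modulo a small integer at all binary
scales.
\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$ and let $Q$ be an $n\times n$ M-matrix, that is, a
symmetric positive semidefinite matrix with nonpositive off-diagonal entries.
This paper concerns the problem
\[
\text{(QOI)}\qquad
\min\big\{a'x+b'y+y'Qy:\ 0\le y\le x,\ x\in\{0,1\}^N\big\}
\]
and the underlying mixed-integer set
\[
S=\big\{(x,y,t)\in\{0,1\}^N\times\R^N\times\R:\ y'Qy\le t,\ 0\le y\le x\big\}.
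\]
Problem (QOI) models sparse image segmentation. Relaxations of $S$ also
strengthen problems with side constraints or with more general matrices, such
as portfolio problems \cite{AG}.

The binary restriction $y=x$ of (QOI) is a minimum cut problem \cite{PR}, and so
it has a compact linear formulation. With this case as their model, Atamt\"urk
and G\'omez \cite{AG} sought strong formulations for continuous $y$. They
described $\conv(S)$ for the function $(y_1-y_2)^2$. They also proved polynomial
solvability when $Q\succ0$, $b\le0$ and the upper bounds are dropped. Han,
G\'omez and Pang \cite{HGP} later obtained polynomial algorithms that allow
bounds and arbitrary signs.

Formulations have lagged behind the algorithms. For unbounded variables, Wei et
al.\ \cite{WAGK} reduce the convex hull to a polytope of inverse submatrices.
For positive definite M-matrices, Liu et al.\ \cite{LAGK} derive from it a
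semidefinite relaxation with exponentially many inequalities, which is exact
when the entries of $b$ have the same sign. Compact ideal formulations exist for
tridiagonal and other structured matrices \cite{LFGK,CFHGL}. With upper bounds,
the lifted convex hull is known for $n=2$ \cite{AB}. For the related nonconvex
problem over a box, semidefinite relaxations with finitely many fixed linear
cuts are inexact from dimension four on \cite{BNW,ZW}.

For general $n$ one can discretize $y$ and obtain a cut problem \cite{Ish,Bach}.
This gives formulations of size polynomial in $1/\eps$ for accuracy $\eps$. They
are exponentially large at the accuracy needed to solve (QOI). Polynomial
solvability alone does not imply anything better, as the matching polytope shows
\cite{BP}. Our main result is that $\conv(S)$ has polyhedral approximations with
polylogarithmic dependence on the accuracy, like those of Ben-Tal and Nemirovski
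\cite{BN} for the second-order cone.

\begin{theorem}\label{thm:main}
Let $Q$ be an M-matrix, scaled so that $Q_{ii}\le1$ for all $i$, and let
$0<\eps\le1/2$. There is a system of linear inequalities of size polynomial in
$n$ and $\log(1/\eps)$ whose projection $R$ satisfies
\begin{equation}\label{eq:sandwich}
\conv(S)\subseteq R\subseteq\big\{(x,y,t):(x,y,t+\eps)\in\conv(S)\big\}.
\end{equation}
For rational $Q$ the system can be constructed in polynomial time.
\end{theorem}

The main idea is as follows. The slack of a valid inequality for $S$ is a sum of
nonnegative functions of one or two variables. These functions are piecewise
quadratic, and the ends of the pieces depend on the inequality. A small
formulation cannot record the position of $y_i$ to high precision, but it can
record $\lfloor 2^ky_i\rfloor$ modulo a small integer for every $k$. This
residue determines the position when $y_i$ is near the end of a piece. Otherwise
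the residue may mislead, but then the slack is large enough to pay for the
error. To handle ill-conditioned matrices, the precision used for $y_i$ depends
on how close its strongly coupled neighbors are to their bounds.

Several ingredients are known. The decomposition in Section~\ref{sec:valid} is
an explicit case of the duality for continuous submodular functions
\cite{Bach}, built on a parametric solution path of the kind used in
\cite{HGP}. We also use the sawtooth expansion of the square \cite{Yar,BHH},
local consistency constraints in the manner of Sherali and Adams \cite{SA}, and
hashing modulo a prime \cite{FKS}. Our contributions are ($i$) the formulation
and the proof of Theorem~\ref{thm:main}; ($ii$) a linear program of polynomial
size that solves (QOI) for arbitrary $a$ and $b$; and ($iii$) the same results
for semi-continuous and sign-unrestricted variables.

\smallskip\noindent\textit{Outline.}
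Section~\ref{sec:prelim} states a more general theorem and reduces it to
networks. Section~\ref{sec:valid} derives the valid inequalities and decomposes
their slack. Section~\ref{sec:form} gives the formulation, and
Section~\ref{sec:strength} proves its accuracy. Section~\ref{sec:ext} presents
consequences and extensions, and Section~\ref{sec:concl} concludes.

\smallskip\noindent\textit{Notation.}
Powers of two may have negative exponents. A \emph{cell} of scale $\sigma>0$ is
an interval $[u\sigma,(u+1)\sigma)$ with integer \emph{index} $u$; a cell of
scale $0$ is a point. We write $[\varphi]_\sigma$ for the piecewise linear
interpolant of $\varphi$ at the multiples of $\sigma$, and
$[\varphi]_0=\varphi$. The indicator of a set $A$ is $\one_A$. All constants in
$O(\cdot)$ are absolute. A set $R$ satisfying \eqref{eq:sandwich} is said to
have \emph{error} $\eps$.

\section{Preliminaries}\label{sec:prelim}

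\subsection{A more general set and its network form}

For each $i\in N$ take rational \emph{breakpoints}
$-1\le p_{i0}\le\dots\le p_{im}\le1$, all with common denominator $G$, and let
$I_{ij}=[p_{i,j-1},p_{ij}]$. A \emph{selection} is a binary array $x$ with
$\sum_{j=1}^m x_{ij}=1$ for all $i$. Let $I(x)$ be the product of the selected
intervals, and put
\[
Z=\{(x,y): x\text{ a selection},\ y\in I(x)\},\qquad
S(p)=\{(x,y,t):(x,y)\in Z,\ y'Qy\le t\}.
\]
The set $S$ corresponds to the breakpoints $(0,0,1)$, with $x_i=x_{i2}$.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} holds for $S(p)$, with size polynomial in $n$, $m$ and
$\log(G/\eps)$.
\end{theorem}

Let $V=N\cup\{0\}$. The \emph{ground} node $0$ has the fixed value $y_0=0$,
which we regard as a breakpoint. The edges are all pairs of nodes in $V$; there
are at most $n^2$ of them.

\begin{proposition}\label{prop:network}
Let $K\ge1$ be an integer, and suppose that the quadratic function is
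\[
E(y)=\sum_{e=\{v,w\}}q_e(y_v-y_w)^2 ,
\]
where the $q_e$ are positive multiples of $2^{-K}$ with sum at most $1$. Suppose
that the breakpoints are multiples of $2^{-K}$ in $[-1/2,1/2]$. Then a linear
formulation with error $(2nK)^{O(1)}4^{-K}$ can be constructed in time
polynomial in $n$, $m$ and $K$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general} from
Proposition~\ref{prop:network}]
Let $\tilde Q=Q+\frac{\eps}{4n}I$ and $h=\tilde Q^{-1}\one$. A positive definite
M-matrix has a nonnegative inverse, so $1/2\le h_i\le4n^2/\eps$. For a suitable
$K=O(\log(Gn/\eps))$, choose $\alpha$ such that $|\alpha_i-8h_i|\le1/n$ and
$1/\alpha_i$ is a multiple of $G2^{-K}$. Then $\alpha_i\ge2$ and
$\tilde Q\alpha\ge0$. After the substitution $y_i=\alpha_i\tilde y_i$ the
breakpoints have the required form, and the decomposition of \cite{AG} gives
\[
y'\tilde Qy=\sum_i\alpha_i(\tilde Q\alpha)_i\,\tilde y_i^2
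-\sum_{i<j}\alpha_i\alpha_jQ_{ij}(\tilde y_i-\tilde y_j)^2 .
\]
The coefficients are nonnegative, with sum $(n/\eps)^{O(1)}$. Divide them by a
power of two of that order and round them up to positive multiples of $2^{-K}$.
If the constant in $K$ is large enough, then in the original units the new
function lies between $y'Qy$ and $y'Qy+\eps/2$, and
Proposition~\ref{prop:network} gives error at most $\eps/2$. It remains to
replace $t$ by $t+\eps/2$ in the formulation.
\end{proof}

Until Section~\ref{sec:ext} we work in the setting of
Proposition~\ref{prop:network}. We write $E(y)=y'Ly$, where $L$ is a positive
definite M-matrix.

\subsection{Chains}

A \emph{chain} is a sequence of selections $x^0,x^1,\dots$ that leads from all
first intervals to all last intervals, and moves one node to its next interval
in each step.

\begin{lemma}\label{lem:dual}
For $(\bar x,\bar y)\in\conv(Z)$ there is a chain and a convex combination
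$\bar x=\sum_h\mu_hx^h$ such that $(\bar x,\bar y,t)\in\conv(S(p))$ whenever
\[
t\ge\sup_{c\in\R^N}\Big\{2c'\bar y+\sum_h\mu_h\min_{y\in I(x^h)}
\big(E(y)-2c'y\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Each row of $\bar x$ is a probability distribution on $\{1,\dots,m\}$. Taking
the same uniformly random quantile in all rows gives $\mu$, supported on a
chain. Since $\bar y_i\in\sum_j\bar x_{ij}I_{ij}$, the problem
\[
\min\Big\{\sum_h\mu_hE(y^h):\ \sum_h\mu_hy^h=\bar y,\ y^h\in I(x^h)\Big\}
\]
is feasible. It is convex and the boxes are compact, so its value equals that of
its Lagrangian dual, which is the supremum above.
\end{proof}

\section{Valid inequalities and their decomposition}\label{sec:valid}

Fix $c\in\R^N$ and a chain.

\subsection{A monotone curve}

Let $\gamma$ minimize $E(y)-2\tilde c'y$ over $I(x)$, and let
$c^*>1+\max_i|c_i|$. Since $|(Ly)_i|\le1$, the value $\tilde c_i=-c^*$ holds
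$\gamma_i$ at the left end of its interval, and $\tilde c_i=c^*$ holds it at the
right end. We vary $(x,\tilde c)$ as follows.
\begin{enumerate}
\item Start from $x^0$ and $\tilde c=-c^*\one$. Raise each $\tilde c_i$ in turn
to $c_i$.
\item For a step of the chain that moves node $i$, raise $\tilde c_i$ to $c^*$.
Switch to the next interval and reset $\tilde c_i=-c^*$, which leaves $\gamma$
unchanged. Then raise $\tilde c_i$ to $c_i$.
\item After the last step, raise each $\tilde c_i$ in turn to $c^*$.
\end{enumerate}
The minimizer of a strictly convex submodular function minus $2\tilde c'y$ over
a box is nondecreasing in $\tilde c$ \cite{Top}. Hence we obtain a continuous
nondecreasing curve $\gamma(\tau)$ from $(p_{i0})_i$ to $(p_{im})_i$. We set
$\gamma_0=0$.

Cut the curve whenever a raise ends or a coordinate reaches or leaves a
breakpoint, and discard the parts on which $\gamma$ is constant. This leaves
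$O(nm)$ \emph{pieces}. On a piece, each node is either \emph{pinned} at a
breakpoint or \emph{free}, and free nodes satisfy $(L\gamma)_v=\tilde c_v$. So
the piece is a segment. Let $d\ge0$ be its increment. One entry $\tilde c_s$
increases on the piece, by some $W>0$; we call $s$ the \emph{source}.

The source is free, since otherwise $d=0$. We have $(Ld)_s=W$ and $(Ld)_v=0$ at
the other free nodes. As all $q_e$ are positive, $d_v>0$ at every free node. Send
$q_{vw}(d_v-d_w)$ units from $v$ to $w$ whenever $d_v>d_w$. This is an acyclic
flow of value $W$ from $s$ to the pinned nodes, and we decompose it into at most
$n^2$ \emph{flow paths}. The \emph{stiffness} of the piece at a free node $v$ is
\[
\kappa_v=\sum_w q_{vw}|d_v-d_w|/d_v .
\]
The flow leaving $v$ is at least $\kappa_vd_v/2$ and at most $d_v$. In
particular, $\kappa_v\le2$. For a free node $v$, let $\eta_v(u)\in[0,1]$ be the
fraction of the piece on which $\gamma_v\le u$.

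Let $\Gamma_v$ consist of the breakpoints of $v$ and the values of $\gamma_v$ at
the ends of the pieces. Put $\Gamma=\bigcup_{v,w\in V}(\Gamma_v-\Gamma_w)$.

\subsection{The terms}

Let $\tau_v(u)$ be a time at which $\gamma_v=u$. For $v\in N$, let $M_{vw}$ be a
primitive of $2q_{vw}\big(u-\gamma_w(\tau_v(u))\big)$, and let $M_{0w}=0$.
Between breakpoints $M_{vw}$ is continuously differentiable, and
$\sum_w|M_{vw}''|=2\kappa_v$ on the range of a piece. Define the \emph{edge
terms} and \emph{node terms}
\begin{align*}
g_{vw}&=q_{vw}(y_v-y_w)^2-M_{vw}(y_v)-M_{wv}(y_w),\\
g_i&=\sum_wM_{iw}(y_i)-2c_iy_i+\sum_j\Delta_{ij}x_{ij}\qquad(i\in N).
\end{align*}
The constants of integration are chosen so that $g_{vw}$ vanishes at the start
of the curve. The number $\Delta_{ij}$ is chosen so that $g_i$ has minimum $0$ on
$I_{ij}$ when $x_{ij}=1$. The sum of all terms is
\[
f(x,y)=E(y)-2c'y+\Delta'x .
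\]

\begin{lemma}\label{lem:terms}
The terms have the following properties on $Z$.
\begin{enumerate}
\item[(a)] All terms are nonnegative, and
$\min_{y\in I(x^h)}f(x^h,y)=0$ for every $x^h$ in the chain.
\item[(b)] If $y_v\ge\gamma_v(\tau)$ and $y_w\le\gamma_w(\tau)$, then
$g_{vw}\ge2q_{vw}(y_v-\gamma_v(\tau))(\gamma_w(\tau)-y_w)$.
\item[(c)] For a piece with source $s$ and free nodes $v,w$,
\[
g_{vw}\ge q_{vw}d_vd_w\big(\eta_v(y_v)-\eta_w(y_w)\big)^2,\qquad
g_s\ge Wd_s\min\{\eta_s(y_s),1-\eta_s(y_s)\}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translate the planar curve $(\gamma_v,\gamma_w)$ so that it starts at the
origin. Then
\[
\frac{g_{vw}}{2q_{vw}}=\int_0^{y_v}\gamma_w(\tau_v(u))\,du
+\int_0^{y_w}\gamma_v(\tau_w(u))\,du-y_vy_w .
\]
As in Young's inequality, this is the area enclosed by the curve and the
horizontal and vertical segments that join $(y_v,y_w)$ to it. So $g_{vw}\ge0$,
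with equality on the curve. The region contains the rectangle with opposite
corners $(y_v,y_w)$ and $(\gamma_v(\tau),\gamma_w(\tau))$, which gives (b). It
also contains the right triangle whose hypotenuse is the part of the piece
between the fractions $\eta_v(y_v)$ and $\eta_w(y_w)$. This gives the first
bound in (c).

Inside $I_{ij}$ the derivative of $g_i$ at $u$ is $2(\tilde c_i-c_i)$, evaluated
at time $\tau_i(u)$. Hence $g_i$ is convex there, and it is minimized at
$\gamma_i$ whenever $I_{ij}$ is in use and $\tilde c_i=c_i$. At a time when
$(x,\tilde c)=(x^h,c)$ all terms therefore vanish, which proves (a). On the range
of a piece, $g_s$ is a nonnegative monotone quadratic with second derivative
$2W/d_s$. This gives the second bound in (c).
\end{proof}

By Lemmas~\ref{lem:dual} and \ref{lem:terms}(a), it suffices to find one small
formulation that nearly implies $t\ge2c'y-\Delta'x$ for every $c$ and every
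chain.

\section{The extended formulation}\label{sec:form}

The construction in this section does not depend on $c$ or on the chain. Let $P$
be the least power of two with $P\ge C_0nK$, where $C_0$ is a sufficiently large
absolute constant. Define $r$ by $2^r=P^2$. The \emph{levels} are
$k=-r,\dots,K$, and $\lambda_k=2^{-k}$. Let $\Omega$ be the finite set of points
of $Z$ at which all $y_i$ are multiples of $2^{-K}$.

\subsection{Scales and views}

Let $\rho_e\ge1$ be the power of two with $1/4<q_e\rho_e^2\le1$. Let $\rho(v,w)$
be the minimum, over all paths from $v$ to $w$, of the largest $\rho_e$ on the
path, with $\rho(v,v)=0$.

Consider a point of $\Omega$. If $y_v$ is a breakpoint, put $\delta_v=0$.
Otherwise let $\delta_v$ be the largest power of two such that $P^8\delta_v$ is
at most the distance from $y_v$ to the nearest breakpoint of $v$. The \emph{base
cell} of $v$ is the cell of scale $\delta_v$ that contains $y_v$. Each of its
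points has distance between $(P^8-1)\delta_v$ and $3P^8\delta_v$ from the
nearest breakpoint.

The \emph{coordinates} are $y_v$ for $v\in V$ and $z_e=y_v-y_w$ for $e=\{v,w\}$,
$v<w$. Their \emph{scales} at level $k$ are
\[
\theta_v(k)=\min_{a\in V}\max\{\delta_a,\lambda_k\rho(v,a)\},\qquad
\theta_e(k)=\lambda_k\rho_e .
\]
The smallest minimizer $a$ is the \emph{anchor} of $v$. From one level to the
next, a scale stays the same or is halved. Also $\theta_v(k)\le\delta_v$, with
equality for $k\le0$. Since $\rho$ is an ultrametric,
\begin{equation}\label{eq:ultra}
\theta_v(k)\le\max\{\theta_w(k),\lambda_k\rho(v,w)\}.
\end{equation}

A \emph{view} of a coordinate $\ell$ at scale $\sigma$ consists of a real
\emph{offset} and a discrete \emph{label}. The offset is $\ell\bmod\sigma$. The
label records $\sigma$ and the \emph{residue}
$\lfloor\ell/\sigma\rfloor\bmod\nu$, where $\nu$ is a given positive even
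integer. It also records the selected intervals and base cells of the one or two
nodes in $\ell$. At scale $0$, the offset and the residue are $0$.

Each coordinate has one view for each level $k$, at scale $\theta_\ell(k)$. For a
node coordinate, the label of this view also records the anchor. Each coordinate
has one further view for each fixed power of two
$\sigma\in[2^{-K},2^{K+4}P^2]$.

\subsection{The linear program}

Given a set of at most $13$ views, a \emph{class} is a nonempty subset of
$\Omega$ obtained by prescribing their labels. A function on $\Omega$ is
\emph{local} if, for some such set of views, it is affine in their offsets on
each class.

For each set of at most $13$ views and each of its classes $A$, introduce a
vector of variables consisting of a \emph{mass} and one \emph{moment} per view.
Constrain this vector to lie in the cone generated by the vectors
$(1,\text{offsets})$ of the points of $A$. Give the class $\Omega$ mass $1$. When
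adding a view splits a class, require its mass and moments to be the sums of
those of the parts.

A feasible solution assigns a value $\pE\psi$ to every local function $\psi$:
evaluate the affine function of each class at its mass and moments, and add. We
write $\Pr(A)=\pE\one_A$, although the solution need not come from a
distribution on $\Omega$. We use only the following rule.
\begin{quote}
A linear inequality between local functions that holds on $\Omega$ and involves
at most $13$ views in total remains true after applying $\pE$.
\end{quote}

Let $E_{e,k}$ be the interpolant of $q_ez^2$ at scale $\theta=\theta_e(k)$,
evaluated at $z_e$. If $u$ is the offset, then
\[
E_{e,k}=q_ez_e^2+q_eu(\theta-u),\qquad
E_{e,k+1}-E_{e,k}=-\tfrac12q_e\theta\min\{u,\theta-u\}\in[-\lambda_{k+1}^2,0].
\]
The difference is local, because the parity of the residue at level $k+1$ tells
which term attains the minimum. The functions $x_{ij}$, $y_i$ and $E_{e,-r}$ are
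local through the views at level $-r$. We add the constraints
\begin{equation}\label{eq:link}
\bar x=\pE x,\quad \bar y=\pE y,\quad
\bar t+n^24^{-K}\ge\bar E:=\sum_e\Big(\pE E_{e,-r}
+\sum_{k=-r}^{K-1}\pE(E_{e,k+1}-E_{e,k})\Big).
\end{equation}
Let $R_\nu$ be the projection onto $(\bar x,\bar y,\bar t)$. Our formulation is
$R=\bigcap_\nu R_\nu$, where $\nu$ runs over the even integers up to the
polynomial bound of Lemma~\ref{lem:hash} below.

\begin{lemma}\label{lem:valid}
We have $\conv(S(p))\subseteq R_\nu\subseteq\conv(Z)\times\R$. The system
defining $R_\nu$ can be written in time polynomial in $n,m,K$ and $\nu$.
\end{lemma}

\begin{proof}
Every probability distribution on $\Omega$ gives feasible masses and moments.
Given $(x,y)\in Z$, round each $y_i$ independently and without bias to an
adjacent multiple of $2^{-K}$. This raises the mean of $E$ by at most
$4^{-K}/2$, and $E_{e,K}\le q_ez_e^2+4^{-K}/4$. The first inclusion follows. The
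second holds because $Z$ is a product over the nodes.

There are polynomially many views and labels. A class involves at most $26$
nodes, counting anchors. Its labels restrict any other node $w$ only through
lower bounds on $\delta_w$, so we may fix $y_w$ where $\delta_w$ is largest.
Enumerate the base cells of the anchors. For each choice, the remaining
conditions describe the integer points of a polytope of bounded dimension, with
one quotient variable per residue. In bounded dimension an integer hull has
polynomially many vertices, and they can be listed in polynomial time
\cite{CHKM,Har}. The offsets are affine in the integer variables, so these
vertices give generators of the cone.
\end{proof}

\section{Strength of the formulation}\label{sec:strength}

Fix $c$ and a chain, with the curve and terms of Section~\ref{sec:valid}. Put
\[
\Lambda=P^9,\qquad T=P^{13}.
\]

\subsection{Decoding the residues}

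A cell of a scale $\sigma>0$ used by some view is a \emph{candidate} if it is
within distance $P^{27}\sigma$ of $\Gamma$.

\begin{lemma}\label{lem:hash}
There is an even $\nu$, bounded by a fixed polynomial in $n,m,K$, such that
distinct candidates of the same scale have distinct indices modulo $\nu$.
\end{lemma}

\begin{proof}
There are polynomially many pairs of candidates. Each difference of indices has
$O(K+\log P)$ bits, and hence at most that many prime factors. So one of the
first polynomially many primes divides none of the differences. Let $\nu$ be
twice that prime.
\end{proof}

Fix this $\nu$ and a feasible solution of the system defining $R_\nu$. A
coordinate $\ell$ is \emph{decoded} at level $k$ if its residue agrees with that
of a candidate of scale $\theta=\theta_\ell(k)$. We call this candidate
\emph{its cell}, and we let $\ell^k$ be the left end of the cell plus the
offset. Then $\ell^k\equiv\ell\pmod{\nu\theta}$, but $\ell^k$ may differ from
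$\ell$. If $\theta=0$, we put $\ell^k=\ell$.

Let $\omega\in[30,P^7]$ be a parameter. An edge coordinate is \emph{good} at
level $k$ if it is decoded and its cell is within $P^{24}\theta$ of $\Gamma$. A
node coordinate $y_v$ is \emph{good} if $\theta=0$, or if it is decoded and
\begin{enumerate}
\item[(G1)] its cell is contained in the base cell of $v$;
\item[(G2)] its cell is within $P^{12}\theta$ of $\Gamma_v$;
\item[(G3)] $\kappa_v\theta^2\le\Lambda\lambda_k^2$ for every piece on which $v$
is free and $\gamma_v$ comes within $\omega\theta$ of the cell.
\end{enumerate}
Otherwise the coordinate is \emph{bad}. These properties depend only on the
label. The definitions and Lemma~\ref{lem:hash} give two facts.
\begin{enumerate}
\item[(D1)] At levels $k\le0$ every coordinate is good and $\ell^k=\ell$.
\item[(D2)] A coordinate that is good at level $k$ is decoded at the next $r$
levels, with the same value $\ell^k$.
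\end{enumerate}
For (D2), note that the smaller cell containing $\ell^k$ is still a candidate and
has the observed residue.

For a class $A$ of at most two views, define the weighted bad mass
\[
B_\omega(A)=\sum_k\lambda_k^2\sum_\ell\Pr(A,\ \ell\text{ is bad at level }k),
\qquad B_\omega=B_\omega(\Omega).
\]
It is nondecreasing in $\omega$.

Suppose that the three coordinates $y_v,y_w,z_e$ of an edge are good at level
$l$. Give them the signs $\epsilon_\ell=1,-1,-1$, and let $\Theta$ be the largest
of their scales. The true values satisfy $\sum_\ell\epsilon_\ell\ell=0$, but the
\emph{mismatch} $\iota=\sum_\ell\epsilon_\ell\ell^l$ need not vanish. We call the
edge \emph{consistent} if the same signed sum of the left ends of the cells is at
most $3\Theta$ in absolute value. On a consistent class $|\iota|\le5\Theta$. On
an inconsistent class, $\iota$ has constant sign and $|\iota|\ge\Theta$.

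\begin{lemma}\label{lem:mismatch}
Let $A$ be a class of at most eight views, including the level-$l$ views of
$y_v,y_w,z_e$, on which these are good and consistent. Then
\[
\big|\pE(\one_A\iota)\big|\le O(\Theta)\sum_{j\le l}\ \sum_{\ell\in\{y_v,y_w,z_e\}}
\Pr(A,\ \ell\text{ is bad at level }j).
\]
\end{lemma}

\begin{proof}
Let $\sigma=16\Theta$. Split $A$ by the labels of the three views at the fixed
scale $\sigma$. It suffices to treat one part $A'$.

For each of the three coordinates, let $\psi_{\ell,j}=\ell^j\bmod\sigma$ if
$\ell$ is good at level $j$, and $\psi_{\ell,j}=0$ otherwise. This function is
local. Indeed, if $\theta_\ell(j)\le\sigma$, then $\ell^j\bmod\sigma$ is affine
in the offset at level $j$; otherwise it is the offset at scale $\sigma$. By
(D2), $\psi_{\ell,j+1}=\psi_{\ell,j}$ unless $\ell$ is bad at one of the two
levels. Telescoping gives
\begin{equation}\label{eq:tele}
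\big|\pE\big(\one_{A'}(\psi_{\ell,l}-\psi_{\ell,-r})\big)\big|
\le2\sigma\sum_{j\le l}\Pr(A',\ \ell\text{ is bad at level }j).
\end{equation}
Each step uses at most $8+3+2=13$ views. By (D1),
$\psi_{\ell,-r}=\ell\bmod\sigma$, so on $A'$
\[
\sum_\ell\epsilon_\ell(\psi_{\ell,l}-\psi_{\ell,-r})=\iota-\sigma u,\qquad
u=\sum_\ell\epsilon_\ell\lfloor\ell^l/\sigma\rfloor
-\sum_\ell\epsilon_\ell\lfloor\ell/\sigma\rfloor .
\]
The first sum in $u$ is determined by the cells. The second is $0$ or $1$, so it
is determined by the residues. Thus $u$ is a constant integer on $A'$. Since
$|\iota|\le\sigma/2$, we have
$|\pE(\one_{A'}\iota)|\le|\pE(\one_{A'}(\iota-\sigma u))|$. Now apply
\eqref{eq:tele}.
\end{proof}

\subsection{A lower bound on the slack}

We need to evaluate the terms at shifted points as well. Let $A$ be a class of
at most two views, possibly $\Omega$, and let $k$ be a level. A \emph{shift}
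$\beta\in\R^V$ is \emph{admissible} for $(A,k)$ if
$|\beta_v|\le(\omega-30)\theta_v(k)$ on $A$ for all $v$. Fix such a shift. In
this subsection we consider only levels $l\le k$ and classes that meet $A$.

For a term $g$, write $g^\beta(x,y)=g(x,y+\beta)$ as
$\sum_\ell\varphi_\ell(\ell)$. A node term has one coordinate. An edge term has
the three coordinates $y_v,y_w,z_e$, with the functions
\[
-M_{vw}(\cdot+\beta_v),\qquad -M_{wv}(\cdot+\beta_w),\qquad
q_e(\cdot+\beta_v-\beta_w)^2 .
\]
If $\ell$ is good at level $l$ and has positive scale, then within $30$ cell
lengths of its cell
\begin{equation}\label{eq:smooth}
|\varphi_\ell''|\,\theta_\ell(l)^2\le2\Lambda\lambda_l^2 .
\end{equation}
By (G1), a shifted node coordinate stays in its selected interval throughout
this range.

For each term define
$D_{-r}=\sum_\ell[\varphi_\ell]_{\theta_\ell(-r)}(\ell)$ and
\[
D_{l+1}=\sum_\ell\Big([\varphi_\ell]_{\theta_\ell(l+1)}
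-[\varphi_\ell]_{\theta_\ell(l)}\Big)(\ell^l).
\]
In this sum, node coordinates that are bad at level $l$ are omitted. The summand
of $z_e$ is always taken to be $E_{e,l+1}-E_{e,l}$, which agrees with the formula
whenever $z_e$ is decoded. Each $D_l$ is local, and
$|D_{l+1}|=O(\Lambda)\lambda_l^2$ by \eqref{eq:smooth}. Put
\[
F_k^\beta(A)=\sum_{\text{terms}}\ \sum_{l\le k}\pE(\one_AD_l).
\]
Each $M_{vw}$ occurs once with each sign, so its contributions cancel exactly.
Affine functions are interpolated exactly. Hence $F_k^\beta(A)$ does not depend
on $\omega$, and
\begin{align}
F:=F_K^0(\Omega)&=\bar E-2c'\bar y+\Delta'\bar x,\label{eq:F}\\
F_k^\beta(A)+F_k^{-\beta}(A)&=2F_k^0(A)+2E(\beta)\Pr(A)\notag\\
&\le2F_K^0(A)+\big(2E(\beta)+n^2\lambda_k^2\big)\Pr(A).\label{eq:par}
\end{align}

Call a term \emph{regular} at level $l$ if its coordinates are good and, for an
edge, consistent. For a regular edge term, let $\ell_*$ be the first coordinate
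of largest scale. Let $J_l$ be the value of $\epsilon_{\ell_*}\varphi'_{\ell_*}$
at the left end of its cell. Define
\[
H_l=\sum_\ell[\varphi_\ell]_{\theta_\ell(l)}(\ell^l)-J_l\,\iota .
\]
Subtracting $\epsilon_{\ell_*}\iota$ from $\ell_*^l$ removes the mismatch. It
gives a point $\hat y=(\hat y_v,\hat y_w)$ whose three coordinates are each
within five cell lengths of their cells. For a regular node term, define $H_l$ in
the same way with $J_l=\iota=0$, and let $\hat y$ be the decoded value.

A term is \emph{low} on a class of its level-$l$ views if it is regular there and
$H_l\le T\lambda_l^2$ at some point of the class. Otherwise it is \emph{high}.

\begin{lemma}\label{lem:low}
Where a term is regular, $H_l\ge-O(\Lambda)\lambda_l^2$. Where it is low, both
$H_l$ and $g^\beta(\hat y)$ are at most $2T\lambda_l^2$. For a low edge term and
a coordinate $\ell\ne\ell_*$ of positive scale,
\begin{equation}\label{eq:slope}
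\big|\epsilon_\ell\varphi'_\ell-\epsilon_{\ell_*}\varphi'_{\ell_*}\big|\,
\theta_\ell(l)\le T\lambda_l^2 ,
\end{equation}
where the derivatives are taken at any points of the two cells.
\end{lemma}

\begin{proof}
By \eqref{eq:smooth} and Taylor's formula,
$H_l=g^\beta(\hat y)+O(\Lambda)\lambda_l^2$. The first claim follows from
Lemma~\ref{lem:terms}(a).

Regard an edge term as a function of the two coordinates other than $\ell_*$,
and let these vary within ten cell lengths of their cells. Then $\ell_*$ stays
within $27\Theta$ of its cell. On this box $g^\beta$ is nonnegative, and by
\eqref{eq:smooth} it is within $O(\Lambda)\lambda_l^2$ of each of its tangent
planes. Start from a point of the class with $H_l\le T\lambda_l^2$ and move one
coordinate by ten cell lengths in either direction. Nonnegativity shows that the
partial derivative times the cell length is at most
$(T/10+O(\Lambda))\lambda_l^2$ in absolute value. This gives \eqref{eq:slope}. It
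also gives $g^\beta(\hat y)\le(6T/5+O(\Lambda))\lambda_l^2$ on the whole class.
The argument for a node term is the same with one variable.
\end{proof}

\begin{proposition}\label{prop:potential}
If $\beta$ is admissible for $(A,k)$, then
\begin{multline*}
F_k^\beta(A)\ge\frac T4\sum_g\sum_{l\le k}\lambda_l^2
\Pr(A,\ g^\beta\text{ is high at level }l)\\
-O(n^2\Lambda)\lambda_k^2\Pr(A)-O(nT)B_\omega(A).
\end{multline*}
\end{proposition}

\begin{proof}
Fix a term. Let $\Phi_l=H_l$ where it is low and $\Phi_l=T\lambda_l^2$ where it
is high. Then $\Phi_l$ is local and $\Phi_l\le2T\lambda_l^2$. Where the term is
regular, $\Phi_l\le H_l$. By (D1), $\Phi_{-r}\le D_{-r}$. Therefore
\[
\sum_{l\le k}\pE(\one_AD_l)\ge\pE(\one_A\Phi_k)+\sum_{l<k}\pE(\one_A\Psi_l),
\qquad\Psi_l=D_{l+1}+\Phi_l-\Phi_{l+1}.
\]
The function $\Phi_k$ equals $T\lambda_k^2$ where the term is high, and it is at
least $-O(\Lambda)\lambda_k^2$ elsewhere. To bound $\Psi_l$, split $A$ by the
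labels of the term's views at levels $l$ and $l+1$. For a part $A'$ there are
four cases.

\emph{Case 1: high at level $l$.} Then
$\Psi_l\ge(T-O(\Lambda)-T/2)\lambda_l^2\ge T\lambda_l^2/4$.

\emph{Case 2: low at level $l$, with a bad coordinate at level $l+1$.} Then
$\Psi_l\ge-O(T)\lambda_{l+1}^2$, and we charge this loss to that coordinate.

In the remaining cases the term is low at level $l$ and its coordinates are good
at level $l+1$. By (D2), the decoded values and $\iota$ are the same at both
levels. Let $\Theta$ refer to level $l$.

\emph{Case 3: inconsistent at level $l+1$.} Again
$\Psi_l\ge-O(T)\lambda_l^2$. On $A'$ the mismatch has constant sign and
$|\iota|\ge\Theta/2$, so $\Pr(A')\le2|\pE(\one_{A'}\iota)|/\Theta$.

\emph{Case 4: regular at level $l+1$.} Then
\[
\Psi_l\ge D_{l+1}+H_l-H_{l+1}=(J_{l+1}-J_l)\iota .
\]
For a node term this is zero. For an edge term,
$|J_{l+1}-J_l|=O(T)\lambda_l^2/\Theta$. This follows from \eqref{eq:smooth} if
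$\ell_*$ is the same at both levels. Otherwise the new $\ell_*$ has scale at
least $\Theta/2$ at level $l$, and it follows from \eqref{eq:slope}.

In Cases 3 and 4, Lemma~\ref{lem:mismatch} gives
\[
\pE(\one_{A'}\Psi_l)\ge-O(T)\lambda_l^2\sum_{j\le l}\sum_\ell
\Pr(A',\ \ell\text{ is bad at level }j),
\]
where $\ell$ runs over the coordinates of the term. Now sum over parts, levels
and terms. Use $\sum_{l\ge j}\lambda_l^2\le2\lambda_j^2$ and the fact that each
coordinate occurs in at most $n+1$ terms.
\end{proof}

\subsection{Bounding the bad mass}

We now charge a bad coordinate at level $k+r$ to high terms at level $k$, whose
weight is $P^4$ times larger. In this subsection $\lambda=\lambda_k$, and terms
are unshifted unless stated otherwise.

\begin{lemma}\label{lem:edge}
If $z_e$ is bad at level $k+r$, then $g_e$ is high at level $k$.
\end{lemma}

\begin{proof}
Suppose that $g_e$ is low, and take all scales at level $k$. By (D2), it suffices
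to show that $z_e^k$ is within $10P^{21}\theta_e$ of $\Gamma$. If $\ell_*=z_e$,
this follows from consistency and (G2).

Otherwise, by symmetry, $\ell_*=y_v$ and $\theta_v\ge\theta_e$. Let
$\tau=\tau_v(y_v^k)$. Since $q_e\theta_e^2>\lambda^2/4$, inequality
\eqref{eq:slope} for $\ell=z_e$ gives
\[
|z_e^k-(\gamma_v-\gamma_w)(\tau)|\le\frac{T\lambda^2}{2q_e\theta_e}\le2T\theta_e .
\]
Move $\tau$ to the nearer end of its piece. By (G2), $\gamma_v$ changes by at
most $2P^{12}\theta_v$. By (G3), $\gamma_v-\gamma_w$ then changes by at most
\[
\frac{\kappa_v}{q_e}\,2P^{12}\theta_v\le\frac{2P^{21}\lambda^2}{q_e\theta_v}
\le8P^{21}\theta_e ,
\]
and its new value lies in $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $A$ be a class of the views of $y_i$ at levels $k$ and $k+r$. If on $A$ the
coordinate $y_i$ is good at level $k$ and violates {\rm(G2)} at level $k+r$, then
\[
\Pr(A)\le2\sum_g\Pr(A,\ g\text{ is high at level }k).
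\]
\end{lemma}

\begin{proof}
All cells and scales refer to level $k$. Let $\theta=\theta_i$ and let $a$ be the
anchor of $i$. The cell of $y_i$ is at distance at least $P^9\theta$ from
$\Gamma_i$, so it lies in the range of a single piece. Use the data $d,W,s,\eta$
of this piece, and put
\[
\mu=\frac{P^9\theta}{d_i},\qquad \chi=\frac{\lambda^2d_i^2}{16n^3\theta^2}.
\]

We first construct a walk $i=v_0,v_1,\dots$ made of at most two simple paths,
such that along it
\begin{equation}\label{eq:walk}
d_v\ge d_i/2,\qquad q_{vw}d_vd_w\ge\chi,\qquad
\theta_v/d_v\le4n^2\theta/d_i\ \text{ on }A .
\end{equation}
The walk will end either at $a$, or at $s$ with $Wd_s\ge\chi$.

Take a simple path from $i$ to $a$ that attains $\rho(i,a)\le\theta/\lambda$. Its
edges have $q_e>\lambda^2/(4\theta^2)$, and its nodes have $\theta_v\le\theta$ by
\eqref{eq:ultra}. If $d_v\ge d_i/2$ along the whole path, it is the required
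walk. Otherwise, up to the first node where this fails, some edge $(v,w)$ has
$d_v-d_w\ge d_i/(2n)$. One flow path through this edge carries at least
$\lambda^2d_i/(8n^3\theta^2)=2\chi/d_i$. Walk from $i$ to $v$, and then follow
this flow path backwards to $s$. Along this second part $d$ increases. So each
step $e$ from $u$ to $u'$ has $q_ed_ud_{u'}\ge\chi$, and $Wd_s\ge\chi$. Moreover
\[
\lambda\rho_e\le\lambda d_{u'}/\sqrt\chi\le4n^2\theta d_{u'}/d_i .
\]
The last bound in \eqref{eq:walk} now follows from \eqref{eq:ultra} by induction.

The walk has at most $2n$ steps. Let $A_h$ be the part of $A$ on which $y_{v_h}$
is good and the left end of its cell satisfies
\[
\min\{\eta_{v_h},1-\eta_{v_h}\}\ge\mu\big(1-h/(4n)\big).
\]
Then $A_0=A$. On $A_h\setminus A_{h+1}$ the term of the edge $\{v_h,v_{h+1}\}$ is
high. Indeed, if it were low, both nodes would be good, and their values of $\eta$
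at the left ends would differ by at least $\mu/(4n)$. By \eqref{eq:walk} they
would still differ by $\mu/(8n)$ at $\hat y$. Lemma~\ref{lem:terms}(c) would give
\[
g(\hat y)\ge\chi\Big(\frac{\mu}{8n}\Big)^2=\frac{P^{18}\lambda^2}{1024n^5}
>2T\lambda^2 ,
\]
contrary to Lemma~\ref{lem:low}.

Consider the last set $A_h$. If the walk ends at $s$ with $Wd_s\ge\chi$, the same
estimate shows that $g_s$ is high on this set. If the walk ends at $a$, the set
is empty. The left end of the cell of $y_a$ would be at distance at least
$\mu d_a/2\ge P^9\theta/4$ from the breakpoints, whereas (G1) bounds this
distance by $3P^8\delta_a\le3P^8\theta$. Finally, add the inequalities
$\Pr(A_h)\le\Pr(A_{h+1})+\Pr(A_h\setminus A_{h+1})$. Each edge occurs at most
twice on the walk.
\end{proof}

A violation of (G3) is harder to charge. We show that it makes a term high after
a strongly coupled set of nodes is shifted. By \eqref{eq:par}, such a shift costs
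little.

\begin{lemma}\label{lem:stiff}
Suppose that $F\le0$ and $\omega'=\omega+P^6\le P^7$. For a node $i$ and a level
$k$, let $A^*$ be the event that, with parameter $\omega$, the coordinate $y_i$
is good at level $k$ and violates {\rm(G3)} at level $k+r$. Then
\[
\lambda^2\Pr(A^*)\le O(n^2)\big(B_{\omega'}+n4^{-K}\big).
\]
\end{lemma}

\begin{proof}
Let $A\subseteq A^*$ be a class of the views of $y_i$ at levels $k$ and $k+r$.
Put $\theta'=\theta_i(k+r)$, $\lambda'=\lambda/P^2$ and
\[
C=\{v\in V:\lambda'\rho(i,v)<\theta'\}.
\]
By \eqref{eq:ultra}, $\theta_v(k+r)=\theta'$ on $A$ for all $v\in C$. Hence
$\delta_v\ge\theta'$ and $\theta'\le\theta_v(k)\le P^2\theta'$ for these nodes. In
particular $0\notin C$. An edge leaving $C$ has $\lambda'\rho_e\ge\theta'$, so
$q_e\le(\lambda'/\theta')^2$.

Take a piece that violates (G3), and a time $\tau$ in it at which $\gamma_i$ is
within $\omega\theta'$ of the cell at level $k+r$. Some flow path through $i$
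carries at least $\kappa_id_i/(2n^2)$. Let $i=v_0,v_1,\dots$ be its part from $i$
to a pinned node. Along this part $d$ drops by at most $d_i$, so its edges satisfy
\begin{equation}\label{eq:strong}
q_e\ge\frac{\kappa_i}{2n^2}>\frac{\Lambda}{2n^2}\Big(\frac{\lambda'}{\theta'}\Big)^2 .
\end{equation}
Thus the path stays in $C$.

When $y_v$ is good at level $k$, let $\xi_v$ be the left end of its cell minus
$\gamma_v(\tau)$. The number $\xi_i$ is constant on $A$, and
$|\xi_i|\le(\omega+P^2)\theta'$. Put $\zeta=P^5\theta'$. Let $A_h$ be the part of
$A$ on which $y_{v_h}$ is good at level $k$ and $|\xi_{v_h}-\xi_i|\le h\zeta$.
Then $A_0=A$. The last set $A_h$ is empty, because at the pinned node (G1) gives
$|\xi_v|\ge(P^8-1)\theta'$.

Consider the shifts
\[
\beta^{h,\pm}=-\big(\xi_i\pm(h+\tfrac12)\zeta\big)\one_C .
\]
They and their negatives are admissible for $(A,k)$ with parameter $\omega'$. Only
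edges leaving $C$ contribute to $E(\beta^{h,\pm})$, so
\[
E(\beta^{h,\pm})\le n^2(P^7\theta')^2(\lambda'/\theta')^2=n^2P^{10}\lambda^2 .
\]

We claim that at each point of $A_h\setminus A_{h+1}$, the term of
$e=\{v_h,v_{h+1}\}$ is high at level $k$, with parameter $\omega'$, for one of the
two shifts $\beta^{h,\pm}$. This is clear if $y_{v_{h+1}}$ is bad. Otherwise, one
of the shifts puts $\xi_{v_h}+\beta_{v_h}$ and $\xi_{v_{h+1}}+\beta_{v_{h+1}}$ on
opposite sides of $0$, each at distance at least $\zeta/2$. The cells have length
at most $P^2\theta'$. If the term were low, Lemma~\ref{lem:terms}(b) and
\eqref{eq:strong} would give
\[
g_e^\beta(\hat y)\ge2q_e(\zeta/4)^2>\frac{P^{15}\lambda^2}{16n^2}>2T\lambda^2 ,
\]
contrary to Lemma~\ref{lem:low}. This proves the claim. Hence $\Pr(A)$ is at most
a sum of $2n$ masses of the form $\Pr(A,\ g_e^\beta\text{ is high at level }k)$.

For every class $A$ of the two views, define
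\[
X(A)=2F_K^0(A)+C_1\big(nTB_{\omega'}(A)+n^2\Lambda4^{-K}\Pr(A)\big),
\]
where $C_1$ is a large absolute constant. Proposition~\ref{prop:potential} at
level $K$ with the zero shift gives $X(A)\ge0$. For $A\subseteq A^*$, apply the
proposition at level $k$ to $\beta$ and $-\beta$, add, and use \eqref{eq:par}.
For each of the shifts above we get
\[
\tfrac14T\lambda^2\Pr(A,\ g_e^\beta\text{ is high at level }k)
\le X(A)+O(n^2P^{10})\lambda^2\Pr(A).
\]
Add these inequalities. Since $O(n^3P^{10})\le T/8$, we obtain
$\lambda^2\Pr(A)\le16nX(A)/T$. The numbers $X(A)$ are nonnegative, and their sum
over all classes is
\[
2F+C_1\big(nTB_{\omega'}+n^2\Lambda4^{-K}\big).
\]
The lemma follows because $F\le0$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Proposition~\ref{prop:network}]
We claim that $F\ge-O(n^3T)4^{-K}$. We may assume that $F\le0$. Let
\[
U_\omega=\sum_g\sum_k\lambda_k^2\Pr(g\text{ is high at level }k).
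\]
Proposition~\ref{prop:potential} with $A=\Omega$, $k=K$ and $\beta=0$ gives
$U_\omega\le O(n)(B_\omega+n4^{-K})$.

By (D1), coordinates are bad only at levels $k+r$ with $k>-r$. By (D2), a node
coordinate that is bad at level $k+r$ is either bad at level $k$, or good at
level $k$ and in violation of (G2) or (G3) at level $k+r$. Since
$\lambda_{k+r}^2=P^{-4}\lambda_k^2$, Lemmas~\ref{lem:edge}--\ref{lem:stiff} yield
\begin{align*}
B_\omega&\le P^{-4}\Big(B_\omega+(2n+1)U_\omega
+O(n^3K)\big(B_{\omega+P^6}+n4^{-K}\big)\Big)\\
&\le\tfrac14\big(B_{\omega+P^6}+n4^{-K}\big).
\end{align*}
Apply this $K$ times, starting from $\omega=30$; note that $30+KP^6\le P^7$. Since
$B_\omega=O(n^2)$ for every $\omega$, we get $B_{30}=O(n^2)4^{-K}$. One more use
of Proposition~\ref{prop:potential} proves the claim.

Now let $(\bar x,\bar y,\bar t)\in R$, and take the chain of
Lemma~\ref{lem:dual}. For any $c$, choose $\nu$ by Lemma~\ref{lem:hash}. The
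claim, \eqref{eq:link}, \eqref{eq:F} and Lemma~\ref{lem:terms}(a) give
\[
\bar t+O(n^3T)4^{-K}\ge2c'\bar y-\Delta'\bar x
=2c'\bar y+\sum_h\mu_h\min_{y\in I(x^h)}\big(E(y)-2c'y\big).
\]
The error term does not depend on $c$. By Lemmas~\ref{lem:dual} and
\ref{lem:valid}, $R$ has error $O(n^3P^{13})4^{-K}$ and can be constructed in
polynomial time.
\end{proof}

\section{Consequences and extensions}\label{sec:ext}

\subsection{Exact optimization by linear programming}

\begin{corollary}\label{cor:exact}
Given rational $a$, $b$ and an M-matrix $Q$, one can construct in polynomial time
a linear program with the following property. For each of its optimal solutions,
rounding $\bar x$ to the nearest integer vector gives an optimal $x$ for
{\rm(QOI)}. The constraints depend only on $Q$ and on a bound for the encoding
length of $a$ and $b$.
\end{corollary}

\begin{proof}
Scale the objective so that $Q_{ii}\le1$. For fixed $x$, the optimal value of the
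convex quadratic program in $y$ is a rational number of polynomial encoding
length. After a lexicographic perturbation of $a$ of polynomial encoding length,
there is thus a unique optimal $x^*$, and it is optimal for the original problem.
Every other $x$ is worse by at least $2^{-u}$, where $u$ is polynomially bounded.

Minimize the perturbed objective $a'x+b'y+t$ over $R$, with $\eps=2^{-u-2}$. By
\eqref{eq:sandwich}, an optimal solution with $t$ increased by $\eps$ is a convex
combination of points of $S$. Their mean value exceeds the optimum by at most
$\eps$. So the points with $x\ne x^*$ have total weight at most $1/4$, and
$\|\bar x-x^*\|_\infty\le1/4$.
\end{proof}

\begin{remark}
The error in \eqref{eq:sandwich} affects only $t$. One may therefore add any
constraints and objective terms in $(x,y)$, for instance a cardinality constraint
or the remainder of a general quadratic after extracting an M-matrix. The bound
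from $R$ is then within $\eps$ of the bound from $\conv(S)$.
\end{remark}

\begin{remark}
Some dependence on $\log(1/\eps)$ is necessary. For $n=1$ and $Q=1$, the slice
$x=1$ of $R$ has at least a constant times $\eps^{-1/2}$ edges. A projection of a
system of $u$ inequalities has at most $2^u$ faces.
\end{remark}

\subsection{Other domains for the continuous variables}

An equation $x_{ij}=0$ defines a face of $\conv(S(p))$, so adding it preserves
\eqref{eq:sandwich}. So does an affine map of the variables $x$.
Theorem~\ref{thm:general} therefore covers variables that range over finite
unions of intervals. In particular, Theorem~\ref{thm:main} and
Corollary~\ref{cor:exact} hold in the following cases.
\begin{enumerate}
\item Semi-continuous variables $l_ix_i\le y_i\le x_i$ with rational
$l_i\in(0,1]$. Use the breakpoints $(0,0,l_i,1)$, with $x_{i2}=0$ and
$x_i=x_{i3}$. The size is also polynomial in the encoding length of $l$.
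\item Variables unrestricted in sign, $-x_i\le y_i\le x_i$. Use the breakpoints
$(-1,0,0,1)$, with $x_i=1-x_{i2}$.
\end{enumerate}
Larger bounds are handled by rescaling, and they enter the size only through
their logarithm. If $Q\succ0$, an optimal solution of the problem without bounds
satisfies $\|y\|\le\|b\|/\lambda_{\min}(Q)$. Corollary~\ref{cor:exact} thus also
applies to the unbounded problems of \cite{AG} and \cite{LAGK} without side
constraints, with no assumption on the signs of $b$.

\section{Conclusions}\label{sec:concl}

The compact linear formulation of the binary case has a counterpart for bounded
continuous variables. For every M-matrix, $\conv(S)$ has polyhedral
approximations of size polynomial in $n$ and $\log(1/\eps)$, and one linear
program of polynomial size solves (QOI). The degree of the polynomial is very
large, so the formulation is not meant for computation in its present form. We
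have not determined whether $\conv(S)$ itself has an exact semidefinite or conic
quadratic formulation of polynomial size.

\end{document}
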